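# KERNEL MICL AND THE NYQUIST RATE: A SHARP WINDOW FOR BAYES CONSISTENCY

Claude

*Autonomous unpublished manuscript*

**Abstract.** With an infinite-dimensional feature map, the minimum incremental coding length (MICL) classifier of Wright, Ma, Tao, Lin and Shum compares the distances from a test sample to the affine hulls of the classes. We determine when this rule is Bayes consistent. We consider fixed translation-invariant kernels on $\mathbb R^n$ with spectral density comparable to $e^{-\omega(|\xi|)}$, where $\omega(t)$ is nondecreasing and convex in $\log t$. In this family, the rule is consistent for all class densities if and only if $\log t\ll\omega(t)\ll t$. With the Gaussian kernel, for which the rule was proposed, it fails completely: whatever the class densities, it converges to a constant classifier if one class has the largest prior. Inside the window it attains the Bayes risk while fitting every training label, with no tuning parameter. The proof rests on a sharp law for the noise-free Gaussian process variance at i.i.d. points. For kernels in the window, this variance is governed by the spectrum at the local Nyquist frequency, and so it determines the sampling density.

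**Key words.** Classification, Lossy Coding, Kernel Methods, Bayes Consistency, Interpolation, Landau Density.

## 1. Introduction

Let $(x_i,y_i)_{i=1}^m$ be i.i.d. copies of $(X,Y)\in\mathbb R^n\times\{1,\dots,K\}$, with priors $\pi_j>0$ and class densities $p_j$. The least possible error probability, the Bayes risk, belongs to the MAP rule
$$y^*(x)=\arg\max_j\ \pi_jp_j(x).\tag{1.1}$$
A classifier $\hat y$ built from the sample is *consistent* if $\Pr[\hat y(X)\ne Y]$ tends to the Bayes risk as $m\to\infty$.

The MICL criterion [15] selects the class whose lossy coding length grows least when the test sample is added. Its authors prove asymptotic optimality for Gaussian classes, and propose a kernel version for other distributions. This paper asks how far their optimality result can be carried by the kernel version.

**1.1. Issues with Infinite-Dimensional Features.** In a feature space of dimension $N$, coding with distortion $\varepsilon$ adds a ridge $\varepsilon^2/N$ to each covariance. For the radial basis function (RBF) kernel, [15, Example D.2] obtains a discriminant by letting $N\to\infty$. The ridge then disappears, and the classifier reproduces all training labels, however noisy. The large-sample theorems of [15] hold $N$ fixed and do not cover this limit. It is not evident that the limiting rule estimates $\pi_jp_j(x)$ at all.

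**1.2. A Sampling Principle for Classification.** The following intuition guides our analysis. Let $v_n$ be the volume of the unit ball. Functions with frequencies in the ball of radius $R$ have $v_nR^n$ degrees of freedom per unit volume [9]. Near $x$, the samples of class $j$ should therefore resolve frequencies up to the radius given by
$$v_nR^n=m\pi_jp_j(x).$$
The cost of coding $x$ should reflect the part of the kernel's spectrum beyond this radius. It would then decrease with $\pi_jp_j(x)$, and MICL would agree with (1.1).

Two things can go wrong. If the spectrum decays slowly, the accidental positions of a few neighbors matter as much as the density. If it decays exponentially, distant samples predict the value at $x$ by analytic continuation.

**1.3. Contributions of this Paper.** For the regular kernels defined in Section 2.1, we prove that these are the only two obstructions. In every dimension, kernel MICL is consistent for all class densities exactly when the spectrum decays faster than every power and slower than every exponential. The densities need not be bounded, continuous or compactly supported.

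For these kernels we prove the sampling principle with its exact constant. Under a slightly stronger condition on the kernel, consistency extends to mixtures of densities on unknown affine subspaces of different positive dimensions. In the other direction, we show that the Gaussian kernel asymptotically ignores the test sample when the largest prior is unique. We also show that no regular kernel works for all nonatomic distributions.

**1.4. Organization of this Paper.** Section 2 describes the classifier and reviews earlier work. Section 3 states the results and derives consistency from the sampling principle. Section 4 discusses their scope. The remaining proofs are in the appendices.

## 2. Basic Ideas and Algorithm

**2.1. Regular Kernels.** Let
$$k(x,x')=\int_{\mathbb R^n}e^{2\pi i\xi\cdot(x-x')}S(\xi)\,d\xi,$$
where $S$ is an even probability density. We call $k$ *regular* if
$$C^{-1}e^{-\omega(|\xi|)}\le S(\xi)\le Ce^{-\omega(|\xi|)}$$
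for a constant $C$ and a continuous nondecreasing $\omega\ge0$ such that $u\mapsto\omega(e^u)$ is convex. Using right derivatives, put
$$s(t)=t\omega'(t),\qquad \Theta(t)=t^ne^{-\omega(t)}.$$
The function $s$ is nondecreasing. Since $S$ is integrable, we can fix $t_0$ with $s(t_0)>n$. Convexity gives, for all $t,R,\kappa>0$,
$$e^{-\omega(t)}\le e^{-\omega(R)}(R/t)^{s(R)},\qquad \Theta(\kappa R)\le\kappa^{\,n-s(R)}\Theta(R).\tag{2.1}$$

Matérn kernels, including the Laplace kernel, are regular with $s$ bounded. The choice $\omega(t)=bt^\alpha$ gives the Gaussian kernel for $\alpha=2$, the Poisson kernel for $\alpha=1$, and the Gevrey kernels of [8] for $0<\alpha<1$.

**2.2. The Discriminant as a Distance.** Let $\psi$ be the feature map into the reproducing kernel Hilbert space, whose norm is $\|f\|^2=\int|\hat f|^2/S$. For a finite set $T$, let $P(x;T)$ and $A(x;T)$ be the squared distances from $\psi(x)$ to the linear span and to the affine hull of $\psi(T)$. Thus $P$ is the noise-free Gaussian process variance and $P\le A$. Both decrease as $T$ grows. By duality,
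$$\begin{aligned}P(x;T)&=\sup\{|f(x)|^2:\ \|f\|\le1,\ f|_T=0\},\\ A(x;T)&=\sup\{(f(x)-c)^2:\ \|f\|\le1,\ c\in\mathbb R,\ f|_T=c\}.\end{aligned}\tag{2.2}$$
Complex $f$ may be allowed in the first line.

Let $T_j$ consist of the $m_j$ samples of class $j$, and write $A_j(x)=A(x;T_j)$. Let $G_j,\bar\psi_j$ be the centered Gram matrix and the feature mean of $T_j$. Let $G_j',\bar\psi_j'$ be those of $T_j\cup\{x\}$. With $\det^+$ denoting the product of the positive eigenvalues, the discriminant of [15, (D.7)] is
$$\Delta_j(x)=\log_2\frac{\det^+\big(G_j'/(\varepsilon^2m_j)\big)}{\det^+\big(G_j/(\varepsilon^2(m_j-1))\big)}+\log_2\frac{\varepsilon^2+\|\bar\psi_j'\|^2}{\varepsilon^2+\|\bar\psi_j\|^2}.\tag{2.3}$$
Throughout, *kernel MICL* means the rule that minimizes (2.3). Our class distributions are nonatomic, so the samples are distinct almost surely.

Since $S>0$, distinct points have linearly independent features. Adding $x$ increases the scatter operator by $\frac{m_j}{m_j+1}(\psi(x)-\bar\psi_j)^{\otimes2}$. This raises its rank from $m_j-1$ to $m_j$ and multiplies its $\det^+$ by $\frac{m_j}{m_j+1}A_j(x)$. The first ratio in (2.3) is therefore
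$$\frac{A_j(x)}{\varepsilon^2(m_j+1)}\Big(1-\frac1{m_j}\Big)^{m_j-1}.\tag{2.4}$$
We use (2.4) at training points too, with $\log0=-\infty$. Every training point then receives its own label.

The second term of (2.3) tends to zero, because $\|\bar\psi_j'-\bar\psi_j\|\le2/(m_j+1)$ and $\|\bar\psi_j\|$ has a positive limit. Hence
$$\hat y(x)=\arg\min_j\ w_j(x)A_j(x),\qquad w_j(x)\to1/\pi_j\tag{2.5}$$
almost surely, uniformly in $x$ and $\varepsilon$. We use only that the weights stay between positive constants. Our results thus hold for every choice of $\varepsilon$, and also for the unweighted nearest affine hull rule.

**2.3. The Overall Algorithm.** The following instance will be shown to be consistent.

> **Algorithm 1 (Kernel MICL with a Gevrey kernel).**
>
> 1. Fix $S(\xi)\propto e^{-|\xi|^{1/2}}$ and any $\varepsilon>0$.
> 2. For each class, form the Gram matrices of $T_j$ and $T_j\cup\{x\}$.
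> 3. Return a class that minimizes (2.3).

**2.4. Relationship to Existing Results.** Nearest affine hull classifiers have been used in their own right; see [4].

Classical bounds on $P$ are stated in terms of the fill distance [16] and contain unspecified constants. They cannot separate two classes whose densities differ by a factor close to one. For the Gaussian kernel, the variance is known to vanish even far from the data [14, 17]. Karvonen and Oates [8] bound it on the line and for designs containing grids. They trace this behavior to analyticity and show that Gevrey kernels avoid it. The upper edge of our window reflects the same distinction. Classification requires more, namely upper and lower bounds at random points that match in the constant multiplying the sample size.

Pauwels, Bach and Vert [12] recover the density from a *regularized* Christoffel function of the *population* measure. Their empirical approximation needs a ridge that vanishes slowly. Theorem 3.2 concerns the sample itself, with no ridge.

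Interpolating rules can be consistent. The Hilbert kernel rule [5], a local average with singular weights, achieves this for all densities without tuning. For ridgeless regression in fixed dimension, [13] proves inconsistency for the Laplace kernel, and [1] does so for translation-invariant kernels on grid designs. Consistency is recovered in [6] with kernels that change with the sample size. Our positive result uses one bounded, smooth, positive definite kernel. We know of no earlier characterization of the kernels for which the unregularized hull rule is consistent.

## 3. Analysis of Kernel MICL

**3.1. Asymptotic Behavior and Relationship to MAP.** Our main result is the following.

**THEOREM 3.1 (Consistency Window).** *Let $k$ be a fixed regular kernel on $\mathbb R^n$. Kernel MICL is consistent for every distribution with class densities if and only if*
$$\omega(t)/\log t\to\infty\quad\text{and}\quad\omega(t)/t\to0\qquad(t\to\infty).\tag{3.1}$$

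Since $s$ is nondecreasing and $s(t)\le\omega(et)$, condition (3.1) is equivalent to $s(t)\to\infty$ and $s(t)/t\to0$. For $\omega(t)=bt^\alpha$, it holds exactly when $\alpha<1$.

Sufficiency comes from the next theorem, proved in Appendices A–C. For a subset $E$ of an affine subspace $V$, convergence *on $E$* means convergence in probability when $x$ is drawn, independently of the sample, from any law on $E$ that has a density in $V$.

**THEOREM 3.2 (Nyquist Law).** *Let $k$ be regular and satisfy (3.1). Let $T$ be an i.i.d. sample of size $m$ from a probability measure $\mu$ on $\mathbb R^n$. Let $V$ be an affine subspace of dimension $d\ge1$, and let $p$ be the density of the absolutely continuous part of $\mu|_V$. Assume either*

*(i) $V=\mathbb R^n$ and $\mu$ is absolutely continuous, or*

*(ii) $\int_1^\infty\omega(t)t^{-2}dt<\infty$.*

*For $\lambda>0$ put $R_\lambda=(\lambda m/v_d)^{1/d}$. Then*
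$$\frac{A(x;T)}{\Theta(R_\lambda)}\to0\ \text{ on }\{p>\lambda\},\qquad \frac{P(x;T)}{\Theta(R_\lambda)}\to\infty\ \text{ on }\{p<\lambda\}.\tag{3.2}$$

The function $\Theta$ is eventually decreasing. So if $\hat R(x)=\sup\{t:\Theta(t)\ge P(x;T)\}$, with $\sup\emptyset=0$, then $v_d\hat R(x)^d/m\to p(x)$ on $V$. The noise-free variance thus yields a consistent density estimate. For $\omega(t)=bt^\alpha$ with $0<\alpha<1$, this reads
$$-m^{-\alpha/d}\log P(x;T)\to b\,\big(p(x)/v_d\big)^{\alpha/d}.$$

*Proof of sufficiency in Theorem 3.1.* For each $\delta>0$, the size $m_j$ lies between $(1\pm\delta)\pi_jm$ with probability tending to one. By monotonicity, (3.2) holds for $T_j$ with $\pi_jp_j$ in place of $p$. On the set $\{\pi_ip_i>\lambda>\pi_jp_j\}$ we obtain $A_i/A_j\to0$. By (2.5), the probability of choosing $j$ there tends to zero. Taking the union over $i$ and rational $\lambda$ shows that $\hat y(X)$ maximizes $\pi_jp_j(X)$ with probability tending to one. □

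**3.2. Classes of Varying Dimension.** One aim of [15] is a uniform treatment of classes of different dimensions. Case (ii), which includes Algorithm 1, provides a guarantee of this kind.

**COROLLARY 3.3 (Unions of Subspaces).** *Let $k$ be regular and satisfy (3.1) and (ii). Suppose that each class distribution is a countable mixture of densities on affine subspaces of positive dimension. Then kernel MICL is consistent.*

*Proof.* Lebesgue measures on distinct affine subspaces are mutually singular. Let $p_{j,V}$ be the density of the component of class $j$ on $V$, including its mixture weight. It is the density of the absolutely continuous part on $V$ of the law of class $j$. Almost everywhere on $V$, the Bayes rule maximizes $\pi_jp_{j,V}$. Apply the preceding proof to each $V$ and sum over the components. □

**3.3. Limits of the Criterion.** The following three results are proved in Appendix D.

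**THEOREM 3.4 (Collapse for Analytic Kernels).** *Let $k$ be regular, let the classes have densities, and suppose $\pi_1>\pi_j$ for all $j\ne1$.*

*(a) If $s(t)/t\to\infty$, then $\Pr[\hat y(X)=1]\to1$.*

*(b) If $\limsup s(t)/t>0$, then for every $\eta>0$ there is $r>0$ such that, for data distributed as $(rX,Y)$, we have $\limsup_m\Pr[\hat y(rX)=1]\ge1-\eta$.*

Part (a) covers the Gaussian kernel of any fixed bandwidth. Its training error is zero, but its risk tends to $1-\pi_1$. This limit can be arbitrarily close to $1-1/K$, even when the classes have well separated supports.

**PROPOSITION 3.5 (Finite Smoothness).** *Let $k$ be regular with $s$ bounded. If two classes are both uniform on $[0,1]^n$, with priors $2/3$ and $1/3$, then $\liminf_m\Pr[\hat y(X)=2]>0$.*

*Proof of necessity in Theorem 3.1.* If (3.1) fails, then $s$ is bounded or $\limsup s(t)/t>0$. In the first case use Proposition 3.5, where the excess risk is $\Pr[\hat y(X)=2]/3$. In the second, apply Theorem 3.4(b) with $\eta=1/6$ to two classes with disjoint supports and priors $2/3$ and $1/3$. □

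Finally, some hypothesis on the distribution is unavoidable.

**PROPOSITION 3.6 (Singular Distributions).** *For every regular kernel, kernel MICL is inconsistent for some problem with two nonatomic, compactly supported class distributions.*

## 4. Discussion

Passing to infinitely many features removes the regularization that lossy coding supplies. For regular kernels, spectral decay replaces it exactly in the range (3.1). The optimality theorem of [15] then extends from Gaussian classes to all densities. The Gaussian and Matérn kernels lie on opposite sides of this range.

The results are asymptotic and assume exact arithmetic. The Gram matrices become very ill-conditioned, and we claim no rate for the excess risk. We do not treat bandwidths that change with $m$, an added ridge, or the polynomial kernel used in the digit experiments of [15].

## REFERENCES

[1] D. Beaglehole, M. Belkin, and P. Pandit, *On the inconsistency of kernel ridgeless regression in fixed dimensions*, arXiv:2205.13525.

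[2] J. Bourgain and L. Tzafriri, *Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis*, Israel J. Math., 57 (1987).

[3] Yu. Brudnyi and M. Ganzburg, *On an extremal problem for polynomials in n variables*, Math. USSR-Izv., 7 (1973).

[4] H. Cevikalp, B. Triggs, and R. Polikar, *Nearest hyperdisk methods for high-dimensional classification*, ICML, 2008.

[5] L. Devroye, L. Györfi, and A. Krzyżak, *The Hilbert kernel regression estimate*, J. Multivariate Anal., 65 (1998).

[6] M. Haas, D. Holzmüller, U. von Luxburg, and I. Steinwart, *Mind the spikes: Benign overfitting of kernels and neural networks in fixed dimension*, arXiv:2305.14077.

[7] A. E. Ingham, *A note on Fourier transforms*, J. London Math. Soc., 9 (1934).

[8] T. Karvonen and C. J. Oates, *Why not to use the Gaussian kernel*, arXiv:2608.26974.

[9] H. J. Landau, *Necessary density conditions for sampling and interpolation of certain entire functions*, Acta Math., 117 (1967).

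[10] N. Littlestone and M. Warmuth, *Relating data compression and learnability*, manuscript, 1986.

[11] K. Mahler, *On some inequalities for polynomials in several variables*, J. London Math. Soc., 37 (1962).

[12] E. Pauwels, F. Bach, and J.-P. Vert, *Relating leverage scores and density using regularized Christoffel functions*, NeurIPS, 2018.

[13] A. Rakhlin and X. Zhai, *Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon*, arXiv:1812.11167.

[14] E. Vazquez and J. Bect, *Pointwise consistency of the kriging predictor with known mean and covariance functions*, arXiv:0912.1479.

[15] J. Wright, Y. Ma, Y. Tao, Z. Lin, and H.-Y. Shum, *Classification via minimum incremental coding length*, SIAM J. Imaging Sci., 2 (2009).

[16] Z. Wu and R. Schaback, *Local error estimates for radial basis function interpolation of scattered data*, IMA J. Numer. Anal., 13 (1993).

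[17] D. Yarotsky, *Examples of inconsistency in optimization by expected improvement*, J. Global Optim., 56 (2013).

## Appendix A. Polynomials at Random Points

Below, $c$ and $C$ are positive constants that do not depend on $m$ and may change between lines. The *spectrum* of a function is the support of its Fourier transform.

The first lemma locates the transition at one sample per frequency. It combines Mahler's measure [11] with the telescoping of log-determinants familiar from online regression.

**LEMMA A.1.** *Let $\Lambda\subset\mathbb Z^d$ have $N$ elements, and put $\phi(y)=(e^{2\pi il\cdot y})_{l\in\Lambda}$. Let $y_0,y_1,\dots$ be i.i.d. uniform on $[0,1]^d$.*

*(a) For $M<N$, let $D$ be the squared distance from $\phi(0)$ to the span of $\phi(y_1),\dots,\phi(y_M)$. Then*
$$\mathbb E\log\frac ND\le\frac{N\log N}{N-M}.$$

*(b) Let $M\ge N$ and $0<\tau\le1$, and let $E\subset[0,1]^d$ have measure at least $1-\eta$. Put*
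$$\ell=\sup_h\frac{|h(y_0)|^2}{\tau\|h\|_{L^2}^2+\sum_{i=1}^M1_E(y_i)|h(y_i)|^2},$$
*where $h$ ranges over nonzero trigonometric polynomials with frequencies in $\Lambda$. Then*
$$\mathbb E\big[1_E(y_0)\log(1+\ell)\big]\le\frac{N}{M+1-N}\Big(\log(M+2)+\eta\log(1+N/\tau)\Big).$$

*Proof.* The determinant $F=\det[\phi(y_1),\dots,\phi(y_N)]$ is a nonzero trigonometric polynomial with integer coefficients. By Jensen's formula, the mean of $\log|F|$ in one variable is at least the logarithm of the modulus of the leading coefficient in that variable. Iterating over the variables ends at a nonzero integer. Hence
$$\mathbb E\log|F|\ge0.\tag{A.1}$$

(a) Let $D_i$ be the squared distance from $\phi(y_{i+1})$ to the span of $\phi(y_1),\dots,\phi(y_i)$. Then $\prod_{i=0}^{N-1}D_i=|F|^2$. The numbers $\mathbb E\log(N/D_i)$ are nonnegative and nondecreasing in $i$. By (A.1) their sum is at most $N\log N$, which gives the bound for $D_M$. Translations act unitarily on $\phi$, so $D$ and $D_M$ have the same law.

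(b) Put $H_i=\tau I+\sum_{j=1}^i1_E(y_j)\phi(y_j)\phi(y_j)^*$. Then
$$\log\det H_{i+1}-\log\det H_i=1_E(y_{i+1})\log\big(1+\phi(y_{i+1})^*H_i^{-1}\phi(y_{i+1})\big).$$
The expectation of this increment is nonincreasing in $i$. At $i=M$ it is the quantity to be bounded. Comparing the determinant with the trace gives $\det H_{M+1}\le(M+2)^N$.

Restoring a term omitted from $H_N$ multiplies the determinant by at most $1+N/\tau$. With all terms restored, the determinant is at least $|F|^2$. Thus $\mathbb E\log\det H_N\ge-\eta N\log(1+N/\tau)$. Now sum the increments over $N\le i\le M$. □

The second lemma is a sample compression argument in the manner of [10].

**LEMMA A.2.** *Let $\mathcal P$ be an $N$-dimensional space of real polynomials, and let $x_1,\dots,x_M$ be i.i.d. with law $\nu$, where $M>N$. With probability at least $1-2^{-M}$,*
$$\nu\big\{x:\ |q(x)|\le N\max_i|q(x_i)|\text{ for all }q\in\mathcal P\big\}\ge4^{-M/(M-N)}.$$

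*Proof.* For an index set $I$ with $|I|\le N$, consider the evaluation functionals on $\mathcal P$ at $(x_i)_{i\in I}$. Let $F_I$ be the set of points whose evaluation functional is a combination of these with coefficients in $[-1,1]$. Among all $M$ functionals, choose a basis of their span with maximal volume. By Cramer's rule, the corresponding $F_I$ contains all the samples.

For a fixed $I$, the probability that $F_I$ contains all the samples and has measure below $4^{-M/(M-N)}$ is at most $4^{-M}$. There are at most $2^M$ sets $I$. □

We also use the Remez inequality of [3]. If $Q\subset\mathbb R^d$ is a cube, $F\subset Q$ has positive measure, and $q$ is a real polynomial of degree at most $\sigma$, then
$$\sup_Q|q|\le\big(4d|Q|/|F|\big)^\sigma\sup_F|q|.\tag{A.2}$$

## Appendix B. Proof of Theorem 3.2: The Upper Bound

For each $\delta>0$, an i.i.d. sample of size $m$ can be coupled to lie between Poisson processes of intensities $(1\pm\delta)m\mu$, with probability tending to one. The distances are monotone, and the inequalities defining the sets in (3.2) are strict. We may therefore assume in Appendices B and C that $T$ is Poisson with intensity $m\mu$.

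**LEMMA B.1.** *Let $k$ be regular, let $R\ge R_0\ge t_0$, and let $\sigma\ge s(R_0)/2$ be an integer. Put*
$$B^2=C\,\Theta(R_0)(R_0/R)^{s(R_0)-n},$$
*for a suitable $C$ depending only on $k$ and $t_0$. Every real $f$ with $\|f\|\le1$ is a sum $f_0+f_1$ of real functions such that $|f_1|\le B$, the spectrum of $f_0$ lies in the ball of radius $R$, and $|\partial_u^\sigma f_0|\le B(2\pi R)^\sigma$ for all unit vectors $u$.*

*Proof.* Cut $\hat f$ at radius $R$. By Cauchy–Schwarz, it suffices that $\int_{|\xi|>R}S$ and $\int_{|\xi|\le R}(|\xi|/R)^{2\sigma}S$ be at most $B^2$. Both bounds follow by integrating (2.1), based at $R_0$. □

Let $\mathcal G_\sigma$ consist of the real functions $g$ on $\mathbb R^d$ that are Fourier transforms of finite complex measures on the closed unit ball and satisfy $|\partial_u^\sigma g|\le(2\pi)^\sigma$ for all unit $u$.

**LEMMA B.2.** *For $\rho>v_d$ and $0<\theta<1/2$ there is $\kappa$ with the following property. Let $Q$ be a cube of side $L=\kappa\sigma$, and let $Q^\circ$ be the concentric cube of side $(1-2\theta)L$. Let $E\subset Q$ have $|E|\ge(1-\eta)|Q|$, let $Z$ be Poisson of intensity $\rho$ on $E$, and put*
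$$\Gamma(y)=\sup\{|g(y)|:\ g\in\mathcal G_\sigma,\ |g|\le1\text{ on }Z\}.$$
*For an independent uniform $y\in Q$ and every $\delta>0$,*
$$\Pr\big[y\in E\cap Q^\circ,\ \Gamma(y)>e^{\delta\sigma}\big]\to0$$
*as $\sigma\to\infty$ and $\eta\to0$, uniformly in $E$.*

*Proof.* Center $Q$ at the origin, and let $g$ be any function in the supremum. Here $C$ depends only on $d$.

*A crude bound.* Let $q$ be the Taylor polynomial of $g$ at $0$ of degree $\sigma-1$. Then $|g(z)-q(z)|\le(2\pi e|z|/\sigma)^\sigma$, so $|q|\le(C\kappa)^\sigma$ on $Z$. Such polynomials form a space of dimension at most $\sigma^d$. If $\kappa$ is large, then $|Z|\ge2\sigma^d$ with probability tending to one. Lemma A.2 then bounds $|q|$ by $\sigma^d(C\kappa)^\sigma$ on a set of measure at least $|Q|/32$. By (A.2), with probability tending to one and simultaneously for all $g$,
$$\sup_{tQ}|g|\le(C\kappa t^d)^\sigma\qquad(t\ge1).\tag{B.1}$$

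*Periodization.* Choose $\beta>0$ and $\rho'$ with $v_d(1+\beta)^d<\rho'<\rho$. With $\operatorname{sinc}t=(\sin t)/t$, put
$$J=\Big\lfloor\frac{\beta\theta L}{e\sqrt d}\Big\rfloor,\qquad w(z)=\prod_{i=1}^d\operatorname{sinc}^J\Big(\frac{\beta z_i}{J\sqrt d}\Big).$$
The spectrum of $w$ lies in the ball of radius $\beta$. Also $w(0)=1$ and $|w(z)|\le\min\{1,(\theta L/(e|z|_\infty))^J\}$. For $y\in Q^\circ$ define
$$h(z)=\sum_{l\in\mathbb Z^d}g(z+Ll)\,w(z+Ll-y).$$
This is an $L$-periodic trigonometric polynomial with frequencies in the ball of radius $1+\beta$. There are $N\sim v_d(1+\beta)^dL^d$ such frequencies.

For $z\in Q$ and $l\ne0$ we have $|z+Ll-y|_\infty\ge\theta L|l|_\infty$. By (B.1), the terms with $l\ne0$ contribute at most
$$\sum_{l\ne0}(C\kappa|l|_\infty^d)^\sigma(e|l|_\infty)^{-J}.$$
Fix $\kappa$ so large that $J\ge\sigma\log(C\kappa)+(d+1)\sigma$. This sum is then at most $1$ for large $\sigma$. Consequently,
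$$|h|\le2\text{ on }Z,\qquad |h|\le H:=(C\kappa)^\sigma+1\text{ on }Q,\qquad |g(y)|\le|h(y)|+1.$$

*The refined bound.* Realize $Z$ as the restriction to $E$ of a homogeneous process on $Q$. With probability tending to one, that process has at least $M=\lfloor\rho'L^d\rfloor$ points. Rescale $Q$ to the unit cube and apply Lemma A.1(b) with $\tau=H^{-2}$. We obtain
$$\Gamma(y)\le1+\sqrt{(1+4M)\ell},\qquad \mathbb E[1_E(y)\log(1+\ell)]=O(\log\sigma+\eta\sigma)=o(\sigma).$$
Markov's inequality completes the proof. □

*Proof of the first limit in (3.2).* It suffices to treat uniform $x$ in a bounded set $E\subset\{p\ge\lambda_2\}$, where $\lambda_2>\lambda$. By thinning, we may assume that $T$ has intensity $m\lambda_2$ on $E$ and no other points. Choose $\lambda_1\in(\lambda,\lambda_2)$, and use Lemma B.1 with
$$R_0=R_\lambda,\qquad R=R_{\lambda_1},\qquad\sigma=\lceil s(R_0)/2\rceil.$$
By (3.1), $\sigma\to\infty$ and $\sigma/R\to0$. Moreover $B^2\le e^{-c\sigma}\Theta(R_\lambda)$ for large $m$.

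Identify $V$ with $\mathbb R^d$. If $\|f\|\le1$ and $f$ has the constant value $c_f$ on $T$, then $g(y)=(f_0(y/R)-c_f)/B$ belongs to $\mathcal G_\sigma$. It is bounded by $1$ on the dilated sample, whose intensity is $\rho=v_d\lambda_2/\lambda_1>v_d$.

Fix $\theta$, take $\kappa$ from Lemma B.2, and tile $V$ by cubes of side $\kappa\sigma/R\to0$. The cell averages of $1_E$ converge to $1_E$ in $L^1$. Hence, for some $\eta_m\to0$, all but $o(1)$ of the measure of $E$ lies in cells where $E$ has relative measure at least $1-\eta_m$. These cells have total volume at most $2|E|$. The margins excluded in Lemma B.2 have total volume at most $4d\theta|E|$.

In each such cell, (2.2) gives $A(x;T)\le B^2(1+\Gamma(Rx))^2$. Lemma B.2 with $\delta<c/2$ shows that $A(x;T)/\Theta(R_\lambda)=o(1)$ outside an event of probability $4d\theta+o(1)$. Since $\theta$ is arbitrary, the limit follows. □

## Appendix C. Proof of Theorem 3.2: The Lower Bound

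We first show that, below the Nyquist density, almost all the points admit stable band-limited interpolation. The statement is in the spirit of restricted invertibility [2].

**LEMMA C.1.** *Let $U\subset V$ be compact, and let $Z$ be Poisson with intensity $mq$ on $U$, where $q\le\lambda_0<\lambda_1$. For each $\eta>0$ there is $C$ such that the following holds for large $m$. There are a random set $G\subset Z$ with $\mathbb E|Z\setminus G|\le\eta m$, and a linear map $\mathcal I$ from $\mathbb C^G$ to functions on $\mathbb R^n$ with spectrum in the ball of radius $R_{\lambda_1}$, such that*
$$(\mathcal Ia)|_G=a,\qquad\|\mathcal Ia\|_{L^2}^2\le Cm^{-n/d}|a|^2,\qquad\|\mathcal Ia\|_\infty\le C|a|.$$

*Proof.* Dilate space by $m^{1/d}$, so that the intensity is at most $\lambda_0$. Choose $\lambda_0<\lambda'<\lambda''<\lambda_1$, and put $b=(\lambda''/v_d)^{1/d}$. Fix an even Schwartz function $\chi$ on $\mathbb R^n$ with $\chi(0)=1$ and spectrum in the ball of radius $(\lambda_1/v_d)^{1/d}-b$.

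Let $Q_z$ be the $d$-dimensional cube of side $L$ centered at $z$. For constants $L$ and $r$ chosen below, call $z\in Z$ *good* if:

1. some trigonometric polynomial $h_z$, with frequencies in $L^{-1}\mathbb Z^d$ of norm at most $b$, satisfies $h_z(z)=1$ and $|h_z|\le L^r$, and vanishes at the other points of $Z\cap Q_z$;
2. $\sum_{z'\in Z\setminus Q_z}|\chi(z'-z)|\le\frac12L^{-r}$;
3. $\sum_{z'\in Z}(|\chi|*|\chi|)(z'-z)\le L$.

By Mecke's formula, the expected number of bad points is $m\int_Uq(x)\beta_m(x)\,dx$. Here $\beta_m(x)$ is the probability that a point inserted at $z=m^{1/d}x$ is bad.

Let $x$ be a Lebesgue point of $q1_U$. For fixed $L$, the process in $Q_z$, recentered, converges in total variation to a homogeneous process of intensity $q(x)$. That process has at most $\lambda'L^d$ points with probability tending to one as $L\to\infty$. The number of frequencies is $N\sim\lambda''L^d$.

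Given such a point count, Lemma A.1(a) yields $\mathbb E\log(N/D)\le C_0\log L$, with $C_0$ independent of $L$. The interpolating polynomial of least coefficient norm has coefficient norm $D^{-1/2}$, and hence supremum at most $(N/D)^{1/2}$. Take $r=C_0/\delta$. By Markov's inequality, condition 1 then fails with conditional probability at most $\delta$.

The sums in conditions 2 and 3 have expectations $O(L^{-r-1})$ and $O(1)$, uniformly in $m$ and $x$. So a large fixed $L$ gives $\limsup_m\beta_m(x)\le2\delta$ almost everywhere. For small $\delta$, Fatou's lemma shows that the set $G$ of good points satisfies $\mathbb E|Z\setminus G|\le\eta m$ for large $m$.

Extend $h_z$ to be constant in the directions normal to $V$, and put $f_z=h_z\,\chi(\cdot-z)$. By conditions 1 and 2, the matrix $(f_z(z'))_{z,z'\in G}$ differs from the identity by a matrix with absolute row and column sums at most $1/2$. Its inverse therefore has operator norm at most $2$. By condition 3, the $L^2$ Gram matrix of the $f_z$ has norm at most $L^{2r+1}$.

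Let $\mathcal Ia$ be the interpolant in the span of the $f_z$. Its squared $L^2$ norm is at most $4L^{2r+1}|a|^2$. Undoing the dilation gives the $L^2$ bound. The uniform bound follows by Cauchy–Schwarz on the spectrum. □

**PROPOSITION C.2.** *Let $k$ be regular with $\omega(t)=o(t)$, and assume (i) or (ii). Let $U\subset V$ be compact, with $\mu|_U=p\,dx$ and $p\le\lambda_0<\lambda$ on $U$. Then*
$$\lim_{c\downarrow0}\ \limsup_{m\to\infty}\int_U\Pr\big[P(x;T)<c\,\Theta(R_\lambda)\big]\,dx=0.$$

*Proof.* Fix $\gamma>0$ and $\lambda_1$ with $\lambda_0+\gamma<\lambda_1<\lambda$. Write $R=R_\lambda$ and $R'=R_{\lambda_1}$. Let $T'$ be an independent Poisson process of *probes*, of intensity $\gamma m$ on $U$. Given $\eta>0$, apply Lemma C.1 to $(T\cap U)\cup T'$ to obtain $G$ and $\mathcal I$.

We claim that there are an exceptional set $\mathcal E\subset T\cup T'$ with $\mathbb E|\mathcal E|\le4\eta m$, and a linear map $a\mapsto F_a$ on $\mathbb C^{T'\setminus\mathcal E}$, such that
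$$F_a=a\text{ on }T'\setminus\mathcal E,\qquad F_a=0\text{ on }T\setminus\mathcal E,\qquad\|F_a\|^2\le C|a|^2/\Theta(R).\tag{C.1}$$
In both cases below, $\mathcal E$ contains the points in $U$ that are not in $G$, and $a$ is extended by zero to $G$.

*Case (ii).* Choose an open $U'\supset U$ in $\mathbb R^n$ with $\mu(U'\setminus U)\le\eta$. Add the samples in $U'\setminus U$ to $\mathcal E$. Put $\kappa=R/(R-R')$, which does not depend on $m$, and let $\Omega(t)=\omega(\kappa t)+(n+1)\log(1+t)$.

There is a continuous $\chi$, supported in $U'$ and equal to $1$ on $U$, with $|\hat\chi(\xi)|\le Ce^{-\Omega(|\xi|)}$. We recall the classical construction (cf. [7]). Let $t_j=\inf\{t:\Omega(t)\ge j\}$. By (ii), $\sum_{j\ge j_0}1/t_j$ is arbitrarily small for large $j_0$. Convolve the indicator of a small neighborhood of $U$ with the uniform densities on the centered cubes of half-side $e\sqrt n/(2\pi t_j)$, for $j\ge j_0$. Each $j$ with $t_j\le|\xi|$ contributes a factor at most $1/e$ to $|\hat\chi(\xi)|$, which gives the bound.

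Put $F_a=\chi\,\mathcal Ia$. It has the required values. If $|\zeta|\le R'$, then either $|\xi|\le R$ or $|\xi|\le\kappa|\xi-\zeta|$. Hence $\omega(|\xi|)\le\omega(R)+\omega(\kappa|\xi-\zeta|)$. Young's inequality gives
$$\|F_a\|\le Ce^{\omega(R)/2}\|\mathcal Ia\|_{L^2}\int|\hat\chi(\xi)|e^{\omega(\kappa|\xi|)/2}d\xi.$$
The integral is finite, and $m^{-n/d}$ is a constant multiple of $R^{-n}$. This proves (C.1).

*Case (i).* Now a compactly supported cutoff need not exist. We use an approximate cutoff and correct its error. Choose a compact $U_2$, disjoint from $U$, on which $p$ is bounded and such that $\mu(U\cup U_2)\ge1-\eta$. Apply Lemma C.1, with larger density bounds, to all points of $T\cup T'$ in $U\cup U_2$. This gives $\tilde G$ and $\tilde{\mathcal I}$, with spectra of radius $O(R)$. Since $\omega(t)=o(t)$,
$$\|\tilde{\mathcal I}b\|\le e^{o(R)}|b|.\tag{C.2}$$
Add all points outside $\tilde G$ to $\mathcal E$. If $|T|>2m$, declare every point exceptional. Then $\mathbb E|\mathcal E|\le3\eta m+o(m)$.

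By the Weierstrass theorem, there is a trigonometric polynomial $u$ with $0\le u\le1$, with $u\ge3/4$ on $U$, and with $u\le1/4$ on $U_2$. Let
$$\chi(x)=\Pr[\operatorname{Bin}(J,u(x))>J/2],\qquad J=\lfloor c_1R\rfloor.$$
This is a polynomial of degree at most $J$ in $u$. For small $c_1$ its spectrum lies in the ball of radius $R-R'$. By Hoeffding's inequality, $\chi\ge1/2$ on $U$ and $\chi\le e^{-J/8}$ on $U_2$ for large $m$.

The function $F=\chi\,\mathcal I(a/\chi)$ has spectrum in the ball of radius $R$, so it satisfies the norm bound in (C.1). It has the required values in $U$, and $|F|\le Ce^{-J/8}|a|$ on $U_2$. Let $b$ equal $F$ on $\tilde G\cap U_2$ and zero on $\tilde G\cap U$. Then $F_a=F-\tilde{\mathcal I}b$ has all the required values. By (C.2), the correction has norm at most $e^{-cR}|a|$. This is negligible because $\Theta(R)\le R^n$, so (C.1) holds.

*Removing the exceptions.* The vectors $a$ for which $F_a$ also vanishes on $T\cap\mathcal E$ form a subspace of codimension at most $|\mathcal E|$. Let $\Pi$ be the orthogonal projection onto it. Since $\sum_z(1-\Pi_{zz})\le|\mathcal E|$, at most $2|\mathcal E|$ indices have $\Pi_{zz}<1/2$.

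For any other $z\in T'\setminus\mathcal E$, take $a=\Pi e_z$. Then $F_a$ vanishes on all of $T$, is at least $1/2$ at $z$, and has squared norm at most $C/\Theta(R)$. By (2.2), $P(z;T)\ge\Theta(R)/(4C)$ for all but $3|\mathcal E|$ probes. Taking expectations and using the independence of $T'$ and $T$,
$$\gamma m\int_U\Pr\big[P(x;T)<\Theta(R)/(4C)\big]\,dx\le12\eta m.$$
Since $\gamma$ was fixed before $\eta$, the proposition follows. □

*Proof of the second limit in (3.2).* Up to a null set, $\{p<\lambda\}$ is a countable union of compact sets $U$ as in Proposition C.2. On each, apply the proposition with some $\lambda'\in(\lambda_0,\lambda)$ in place of $\lambda$. By (2.1) and $s\to\infty$, we have $\Theta(R_{\lambda'})/\Theta(R_\lambda)\to\infty$. □

## Appendix D. Proofs of the Negative Results

*Proof of Theorem 3.4.* Fix $\eta>0$ and constants $\pi_1>a_1>a_2>\max_{j\ne1}\pi_j$. Choose a cube $Q$ centered at $0$ with $\Pr[X\in Q]\ge1-\eta/2$ and $\Pr[X\in Q,\,Y=1]>a_1$. Put
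$$\sigma_i=\lfloor(n!\,a_im)^{1/n}\rfloor,\qquad i=1,2.$$
The polynomials of degree at most $\sigma_i$, or at most $\sigma_i-1$, form a space of dimension $(1+o(1))a_im$.

Consider the data $(rX,Y)$ with $0<r\le1$. In both parts $s$ is unbounded, so $t^{2\sigma_1+n+1}e^{-\omega(t)}$ attains its maximum over $[1,\infty)$ at some $R$. Put $u=rR/\sigma_1$. The constants below do not depend on $r$.

*The largest class.* By the choice of $R$,
$$\int|\xi|^{2\sigma_1}S(\xi)\,d\xi\le CR^{2\sigma_1+n+1}e^{-\omega(R)}.$$
Suppose $\|f\|\le1$ and $f=c_f$ on $T_1$. By Cauchy–Schwarz, $f-c_f$ differs on $rQ$ from its Taylor polynomial of degree $\sigma_1-1$ by at most
$$(Cu)^{\sigma_1}R^{(n+1)/2}e^{-\omega(R)/2}.$$
That polynomial obeys the same bound on $T_1\cap rQ$.

With probability tending to one, $|T_1\cap rQ|$ exceeds the dimension of the polynomial space by a fixed factor. Apply Lemma A.2 to the law of $X$ given $X\in Q$ and $Y=1$. This law has a density, so the resulting set has Lebesgue measure bounded below. By (A.2) and (2.2), with probability tending to one,
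$$\sup_{rQ}A_1\le(Cu)^{2\sigma_1}R^{n+1}e^{-\omega(R)}.\tag{D.1}$$

*The other classes.* Assume $uQ\subset[-1,1]^n$, and let $\Phi$ apply $t\mapsto\sin(ut)/u$ to each coordinate. Fix $j\ne1$. With probability tending to one, a dimension count gives a nonzero real polynomial $q$ of degree at most $\sigma_2$ that vanishes on $\Phi(T_j/r)$. Normalize it by $\sup_Q|q|=1$. Chebyshev's bound on the growth of polynomials, applied on lines through $0$, gives $|q\circ\Phi|\le(C/u)^{\sigma_2}$ on $\mathbb R^n$.

The map $\Phi$ sends $Q$ injectively into $Q$, with Jacobian at least $2^{-n}$. By (A.2), the part of $Q$ where $|q|\le c^{\sigma_2}$ has measure at most $4nc|Q|$. Since $X$ has a density, for small $c$ we have
$$\Pr\big[X\in Q,\ |q(\Phi(X))|\le c^{\sigma_2}\big]\le\eta/(2K).$$

Fix $\chi\in L^2$ with spectrum in the ball of radius $1/2$ and with $|\chi|\ge1$ on $Q$. The frequencies of $q(\Phi(x/r))$ have norm at most $\sigma_2R/(2\pi\sigma_1)\le R/2$. So $f(x)=\chi(x)q(\Phi(x/r))$ has spectrum in the ball of radius $R$. It vanishes on $T_j$, and $\|f\|^2\le(C/u)^{2\sigma_2}e^{\omega(R)}$. Thus, outside an event of probability $\eta+o(1)$, we have $X\in Q$ and
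$$A_j(rX)\ge(cu)^{2\sigma_2}e^{-\omega(R)}\qquad\text{for all }j\ne1.\tag{D.2}$$

*Comparison.* Dividing (D.1) by (D.2) gives
$$A_1/A_j\le R^{n+1}C^{\sigma_1}u^{2(\sigma_1-\sigma_2)}.$$
Here $\lim\sigma_2/\sigma_1<1$ and $R=u\sigma_1/r$. Hence there is $u_0>0$, independent of $r$, such that this bound tends to zero along any sequence of sample sizes with $u\le u_0$. Along such a sequence, (2.5) gives $\liminf\Pr[\hat y=1]\ge1-\eta$.

Note that $R\le t$ whenever $t\ge1$ and $s(t)>2\sigma_1+n+1$. In part (a), take $r=1$ and $t=u_0\sigma_1$. Then $u\le u_0$ for all large $m$, and $\eta$ was arbitrary.

In part (b), take $t_l\to\infty$ with $s(t_l)\ge c_0t_l$. Since $\sigma_1$ takes every large integer value, there are sample sizes with $\sigma_1=\lfloor c_0t_l/3\rfloor$. Along them, $u\le4r/c_0$ eventually. It remains to choose $r=\min\{1,c_0u_0/4\}$. □

*Proof of Proposition 3.5.* Put $R_0=(2m/v_n)^{1/n}$. Here $\omega(t)=O(\log t)$, so Proposition C.2 applies with $U=[0,1]^n$ and $\lambda=2$. We may couple $T_1$ to lie in a Poisson process of intensity $m$ on $U$, with probability tending to one. Hence $A_1(X)\ge c\,\Theta(R_0)$ with probability at least $1/2$ for large $m$.

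Fix an integer $\sigma\ge\sup s/2$ and a unisolvent set for the polynomials of degree below $\sigma$. Surround its points by small disjoint balls $U_1,\dots,U_N$. If the balls are small enough, then $|q(0)|\le C\max_i|q(z_i)|$ for all such polynomials $q$ and all choices $z_i\in U_i$.

Let $R=\kappa R_0$ with $\kappa\ge1$, and suppose that $T_2$ meets each ball $X+U_i/R$. Lemma B.1, Taylor's formula at $X$, and (2.2) give
$$A_2(X)\le CB^2\le C\kappa^{\,n-s(t_0)}\Theta(R_0),$$
with $C$ independent of $\kappa$. For a large fixed $\kappa$, the two bounds and (2.5) force $\hat y(X)=2$, outside an event of vanishing probability.

Each ball has volume of order $1/m$. Condition on $X$, the labels and $T_1$. With probability tending to one, $m_2\ge m/4$ and all the balls lie in the cube. In that case the conditional probability that $T_2$ meets all of them is bounded below. □

*Proof of Proposition 3.6.* Give both classes the same Cantor measure on $[0,1]$, placed on the first coordinate axis, with priors $2/3$ and $1/3$. Level $l$ has $2^l$ disjoint closed intervals, each of length $r_l$ and mass $2^{-l}$. To construct it, first choose two centers in the interior of each interval of level $l-1$. For all sufficiently small $r_l$, the new intervals lie in their parents and are separated by some $\delta_l>0$ that does not depend on $r_l$.

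Take $m=2^l$. The probability that the level-$l$ interval of $X$ contains a sample of class 2 and none of class 1 tends to $e^{-2/3}(1-e^{-1/3})>0$. On this event, consider
$$f(x)=\chi(x-X)\prod_{z\in T_1}\sin\big(x^{(1)}-z^{(1)}\big),$$
where $x^{(1)}$ is the first coordinate and $\chi$ is a fixed band-limited $L^2$ function with $\chi(0)=1$. The function $f$ vanishes on $T_1$ and has $|f(X)|\ge(\sin\delta_l)^m$. Its norm is bounded in terms of $m$ and $k$. Hence $A_1(X)\ge c_l>0$, with $c_l$ independent of $r_l$.

On the same event, $A_2(X)\le\sup_{|x-x'|\le r_l}\|\psi(x)-\psi(x')\|^2$. Since $k$ is continuous, we can choose $r_l$ to make this at most $c_l/l$. By (2.5), $\Pr[\hat y(X)=2]$ stays bounded away from zero along $m=2^l$, and so does the excess risk. □
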